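# Dynamic Factor Models without Weak Cross-Sectional Dependence: Sharp Filter-Length Thresholds under Short-Memory Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that lagged loadings can replace weak cross-sectional dependence as the assumption that identifies a dynamic factor model, and we find how many lags this takes. Let $q$ factors enter $N$ series through a filter of length $m$ whose stacked loadings have full column rank. Let every linear combination of the factors, or of the errors, have a spectrum within a constant multiple of flat. Let the errors be uncorrelated beyond a known lag $d$, with an unrestricted covariance matrix. The common and idiosyncratic autocovariances are identified for all such models if and only if $m\ge 2d+3$. In that case, for Gaussian data with $N/T\to0$ and signal-to-noise ratio bounded away from zero, canonical correlations recover $(q,m)$. If the factor strengths are also comparable and $q$ is fixed, a convex program estimates the error covariance at rate $\sqrt{N/T}$. The resulting smoother is within $N/T$ in mean square of the one that knows every parameter. Both rates are minimax. A second threshold governs inference. In approximate factor models with $d$-dependent errors and $N=o(T^2)$, intervals of length $N^{-1/2}$ can cover the factors at the nominal fraction of dates, whatever the correlation pattern, if and only if $m\ge d+2$.

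## 1 Introduction

A factor model splits a panel into two unobserved parts, so some assumption must say where one ends and the other begins. In large panels this assumption is usually cross-sectional: the factors are pervasive, and the error covariance has bounded eigenvalues (Chamberlain and Rothschild, 1983). Efficient estimation and standard errors typically require a diagonal or sparse error covariance as well. These restrictions are hard to check. Principal component residuals are orthogonal to the estimated loadings, so they carry no direct information about the part of the error that contaminates the estimated factors.

Ha (2026) studies the model $x_t=\sum_{k=0}^{m-1}\lambda_kf_{t-k}+\varepsilon_t$ with pervasive factors and weak errors. That paper determines the number of factors $q$ and the filter length $m$ without a parametric model for $(f_t)$. Its method uses the fact that the $m$ blocks of the static factor are shifts of one process.

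We put this restriction to a different use. When the stacked loadings have full rank, the panel measures each $f_t$ at $m$ dates, namely $t,\ldots,t+m-1$. The difference of two such measurements contains no factor. It is therefore an observation on the errors, in the directions that a static model hides. We ask whether these observations can replace cross-sectional restrictions altogether.

The answer depends on how $m$ compares with the memory $d$ of the errors.

| Filter length | Intervals of length $N^{-1/2}$ for the factors, under weak dependence of unknown form | Identification of both components, under unrestricted dependence |
|---|---|---|
| $m\le d+1$ | impossible | fails |
| $d+2\le m\le 2d+2$ | possible | fails |
| $m\ge 2d+3$ | possible | holds |

The identification column assumes full-rank loadings and well-conditioned spectra (Assumption 1). The interval column assumes an approximate factor model with $d$-dependent errors (Assumption 2) and $N=o(T^2)$, and it refers to the fraction of dates covered. The negative entries are worst-case statements over the factor dynamics.

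### 1.1 Related literature and contributions of this paper

The criteria of Bai and Ng (2007), Amengual and Watson (2007), Hallin and Liška (2007) and Ha (2026) count dynamic factors under weak cross-sectional dependence. Efficient estimators and estimators of the error covariance add diagonal working models or sparsity (Breitung and Tenhofen, 2011; Fan, Liao and Mincheva, 2013; Bai and Liao, 2016). Standard errors for factors use subsets of units, distances between units, or thresholding (Bai and Ng, 2006; Gonçalves and Perron, 2020; Kim, 2022; Fresoli, Poncela and Ruiz, 2024).

A second literature takes the errors to be white noise with a general covariance (Lam, Yao and Bathia, 2011; Lam and Yao, 2012; Gao and Tsay, 2022). It recovers the static loading space from autocovariances; see also Wouters and Diks (2026) on noise reduction. In a static representation, however, white noise inside the loading space can be assigned to either component.

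The closest work on identification is in signal processing. Abed-Meraim, Hua, Loubaton and Moulines (1997) and Hachem, Desbouvries and Loubaton (2002) identify a filter observed in temporally white noise of unknown covariance, with a fixed number of channels. We therefore do not claim identification at $d=0$ as new.

Several of our tools are classical. Lags as instruments go back to Reiersøl (1941), and canonical correlations are used for order determination by Akaike (1975) and Breitung and Pigorsch (2013). Spearman (1910) and Grubbs (1948) obtain error variances from repeated measurements. Andreou, Gagliardini, Ghysels and Rubin (2019) extract factors shared by two panels from near-unit canonical correlations. Fan and Liao (2022) reduce a panel with weights that are independent of the errors.

We make three contributions.

First, we give the exact identification threshold $m\ge2d+3$, together with a finite-sample theory above it (Proposition 1 and Theorem 1). The constants do not depend on $N$ or on the error covariance. The results therefore cover fixed $N$, weak factors and pervasive errors.

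Second, for Gaussian data with comparable factor strengths, we obtain the minimax rates for estimating the error covariance and for reproducing the oracle smoother (Theorem 2). These rates include the cost of serial correlation beyond lag $d$.

Third, we give the exact threshold $m\ge d+2$ for confidence intervals in approximate factor models (Theorems 3 and 4). The standard error is $\sqrt{(1-\hat\rho)/2}$, where $\hat\rho$ is a canonical correlation.

Section 2 treats identification, Section 3 estimation, and Section 4 confidence intervals. Section 5 concludes. The Appendix contains the proofs.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For $A>0$, a vector $a$ and a square matrix $\Delta$, let $\|a\|_A^2=a'Aa$ and $|\Delta|_A=\|A^{-1/2}\Delta A^{-1/2}\|$. Over the $n$ dates in use, $\langle u,v\rangle=n^{-1}\sum_tu_tv_t'$ and $\|u\|_n^2=\operatorname{tr}\langle u,u\rangle$. Sample moments are uncentered. Spectral densities are scaled so that white noise with covariance $\Sigma$ has density $\Sigma$.

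## 2 Model, Assumptions, and Representations

### 2.1 Model

We observe $x_1,\ldots,x_T\in\mathbb R^N$ from

$$x_t=\chi_t+\varepsilon_t,\qquad \chi_t=\sum_{k=0}^{m-1}\lambda_kf_{t-k}=\Gamma g_t,\tag{1}$$

where $f_t\in\mathbb R^q$, $q\ge1$, and $g_t=(f_t',\ldots,f_{t-m+1}')'$. The matrix $\Gamma=(\lambda_0,\ldots,\lambda_{m-1})$ is nonrandom and has $r=qm$ columns. Following Ha (2026), we call $(q,m)$ the structure.

In Sections 2 and 3, $(f_t)$ and $(\varepsilon_t)$ are centered, covariance stationary and mutually uncorrelated at all leads and lags. Their spectral densities are $S_f$ and $S_\varepsilon$. Let $\Sigma_h=\mathbb E\,\varepsilon_t\varepsilon_{t-h}'$, $\Sigma=\Sigma_0>0$ and $\Sigma_x=\mathbb E\,x_tx_t'$. For a chosen integer $d\ge0$, define

$$\theta=\lambda_{\min}(\Gamma'\Sigma^{-1}\Gamma),\qquad \nu=\frac{\lambda_{\max}(\Gamma'\Sigma^{-1}\Gamma)}{\theta},\qquad \beta=\sup_{h>d}|\Sigma_h|_\Sigma .$$

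Here $\theta$ is a signal-to-noise ratio, and $\nu$ measures how unequal the factor strengths are. The errors are uncorrelated beyond lag $d$ exactly when $\beta=0$.

### 2.2 Assumptions

**Assumption 1 (Nondegeneracy).** For some $\kappa\ge1$ and almost every $\omega$,

$$\kappa^{-1}I_q\le S_f(\omega)\le\kappa I_q,\qquad \kappa^{-1}\Sigma\le S_\varepsilon(\omega)\le\kappa\Sigma,\qquad \theta\ge\kappa^{-1}.$$

The first condition allows every stable and invertible VARMA process with full-rank innovations. The second restricts only the serial dependence of the errors. The third implies that $\Gamma$ has full column rank. In the usual strong-factor model $\theta$ is of order $N$, whereas here it may stay bounded.

The assumption is unchanged when the panel is multiplied by an invertible matrix. In particular, it places no bound on the eigenvalues of $\Sigma$.

### 2.3 Equivalent Decompositions

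We begin with an example in which identification fails. Let $P_0$ be a Gaussian model with $S_f=I_q$, $S_\varepsilon=I_N$ and $\Gamma'\Gamma=\theta_0I_r$, where $\theta_0\ge1$. The choice $\theta_0=N$ gives pervasive factors. Let $v_k$ be the unit vector along the first column of $\lambda_k$, and fix $0<\delta\le1/(4m)$.

For $m\ge2$, put $k_*=\lceil m/2\rceil$ and split the filter into

$$\Lambda_a=\sum_{k<k_*}\lambda_ke^{-ik\omega},\qquad \Lambda_b=\sum_{k\ge k_*}\lambda_ke^{-ik\omega}.$$

Let $\gamma=(1+\delta/\theta_0)^{1/2}$. Define the Gaussian model $P_1$ by $S_f=I_q$, the filter $\gamma\Lambda_a+\gamma^{-1}\Lambda_b$, and

$$S_\varepsilon=I_N-\frac{\delta}{\theta_0}\Lambda_a\Lambda_a^*+\frac{\delta}{\theta_0+\delta}\Lambda_b\Lambda_b^*.\tag{2}$$

Since $\|\Lambda_a\|^2,\|\Lambda_b\|^2\le m\theta_0$, we have $\|S_\varepsilon-I_N\|\le m\delta\le1/4$. The rescaling preserves $\Lambda_a\Lambda_b^*$, and (2) offsets its effect on $\Lambda_a\Lambda_a^*$ and $\Lambda_b\Lambda_b^*$. Hence $(x_t)$ has the same law under $P_0$ and $P_1$. The autocovariances of (2) vanish from lag $k_*$ onward, so $\beta=0$ whenever $m\le2d+2$.

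For $m=1$, take a unit vector $v_\perp$ orthogonal to $\Gamma$. Define $P_1$ by adding $\delta\theta_0^{-1/2}v_\perp$ to the first column of $\lambda_0$ and using white errors with

$$\Sigma=I_N-\delta(v_0v_\perp'+v_\perp v_0')-\delta^2\theta_0^{-1}v_\perp v_\perp'.\tag{3}$$

The law of $(x_t)$ is again unchanged. One more lag than $2d+2$ rules out every example of this kind.

**Proposition 1 (Identification threshold).** *Consider models that satisfy Assumption 1 with $\beta=0$.*

*(a) Suppose two such models have filter lengths at least $2d+3$ and give $(x_t)$ the same autocovariances. Then they have the same $(q,m)$ and the same $\Sigma_h$ for all $h$. Their loadings satisfy $\tilde\lambda_k=\lambda_kH$ for one invertible $q\times q$ matrix $H$.*

*(b) If $m\le2d+2$ and $N>r$, there are two such models with structure $(q,m)$ that give $(x_t)$ the same law but have different $\Sigma$.*

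## 3 Estimation

Fix $K\ge d+2$ and use the $n=T-2K$ dates $t=K+1,\ldots,T-K$. Fix also a set $\mathcal K\subseteq\{-K,\ldots,K\}$ containing $0$ and $-1$, and let $y_t$ stack $x_{t+k}$ for $k\in\mathcal K$.

The *oracle smoother* $\tilde\chi_t$ is the population linear projection of $\chi_t$ on $y_t$. It uses the true loadings, factor dynamics and error autocovariances. A set $\mathcal K$ without positive elements gives a real-time filter.

Define

$$s_t=\begin{pmatrix}x_t\\x_{t-1}\end{pmatrix},\qquad z_t=\begin{pmatrix}x_{t+d+1}\\x_{t-d-2}\end{pmatrix}.$$

When $\beta=0$, the errors in $s_t$ and $z_t$ are uncorrelated. When $m\ge2d+3$, every factor value that enters $s_t$ also enters $z_t$. A combination $a's_t$ is then uncorrelated with $z_t$ only if it is free of factors. This leads to the following procedure, with a threshold $\tau>0$.

**Step 1 (Structure).** Let $\hat r_1$ count the sample canonical correlations between $x_t$ and $z_t$ that exceed $\tau$. Let $\hat r_2$ be the corresponding count for $s_t$ and $z_t$. Set $\hat q=\hat r_2-\hat r_1$ and $\hat m=\hat r_1/\hat q$. Let $\hat{\mathcal A}\subset\mathbb R^{2N}$ be the span of the canonical vectors of $s_t$ whose correlations are at most $\tau$.

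**Step 2 (Error autocovariances).** Call a sequence $\Psi=(\Psi_h)$ of $N\times N$ matrices *banded* if $\Psi_{-h}=\Psi_h'$ and $\Psi_h=0$ for $|h|>d$. Put

$$\mathcal T_h(\Psi)=\begin{pmatrix}\Psi_h&\Psi_{h+1}\\ \Psi_{h-1}&\Psi_h\end{pmatrix}.$$

Let $(\hat\Sigma_h)$ be any banded minimizer of

$$Q(\Psi)=\max_{0\le h\le d+1}\ \max_{a,b\in\hat{\mathcal A}\setminus\{0\}}\frac{|\langle a's_t,b's_{t-h}\rangle-a'\mathcal T_h(\Psi)b|}{\|a's\|_n\|b's\|_n}.\tag{4}$$

This objective is a maximum of spectral norms of affine functions of $\Psi$. Its minimum is attained and can be computed by semidefinite programming. Set $\hat\Sigma^\chi_h=\langle x_t,x_{t-h}\rangle-\hat\Sigma_h$.

**Step 3 (Common component).** Write $x_t=Jy_t$, $\hat R_y=\langle y,y\rangle$ and $\hat B=(\hat\Sigma_{-k})_{k\in\mathcal K}$. Let $\hat D$ minimize

$$\big\|\hat\Sigma_0^{-1/2}\,(D-J+\hat B\hat R_y^{-1})\,\hat R_y^{1/2}\big\|$$

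over matrices $D$ of rank at most $\hat r_1$. This is a truncated singular value decomposition. Set $\hat\chi_t=\hat Dy_t$.

Outputs are set arbitrarily if a step is undefined. The procedure needs neither starting values nor upper bounds on $q$ and $m$.

### 3.1 Consistency

Let $Y_t$ stack $x_{t-K},\ldots,x_{t+K}$. Put $R=\mathbb E\,Y_tY_t'$ and

$$\eta=|\langle Y,Y\rangle-R|_R,\qquad \bar\eta=\eta+2\kappa\beta.$$

The next theorem is deterministic given $\eta$ and makes no distributional assumption.

**Theorem 1 (Recovery under unrestricted cross-sectional dependence).** *Let Assumption 1 hold with $m\ge2d+3$, and suppose $2\bar\eta\le\tau\le1/(5\kappa^2)$. There are $c,C>0$, depending only on $(\kappa,m,K)$, such that the following hold.*

*(i) $(\hat q,\hat m)=(q,m)$.*

*(ii) If $\bar\eta\le c$, then for $0\le h\le K$,*

$$|\hat\Sigma_h-\Sigma_h|_\Sigma\le C\nu\bar\eta,\qquad |\hat\Sigma^\chi_h-\mathbb E\,\chi_t\chi_{t-h}'|_{\Sigma_x}\le C\bar\eta .$$

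*(iii) If $\nu\bar\eta\le c$, then*

$$\frac1n\sum_t\|\hat\chi_t-\tilde\chi_t\|^2_{\Sigma^{-1}}\le Cq\nu^2\bar\eta^2,\qquad\text{while}\qquad \mathbb E\|\tilde\chi_t-\chi_t\|^2_{\Sigma^{-1}}\ge \frac{cq}{\nu}.$$

For bounded $\nu$ and small $\bar\eta$, part (iii) says that the distance to the oracle is small relative to the oracle's own error. It remains to bound $\eta$.

**Proposition 2 (Relative accuracy of the sample moments).** *Let Assumption 1 hold and let $(f_t,\varepsilon_t)$ be Gaussian. There is $C=C(\kappa,m,K)$ such that, for $u\ge0$ with $N+u\le n$,*

$$\mathbb P\big\{\eta>C\sqrt{(N+u)/n}\big\}\le2\exp(-u).$$

**Corollary 1.** *Let the data be Gaussian and satisfy Assumption 1 with $(\kappa,m,d,K)$ fixed, $m\ge2d+3$ and $\beta=0$. Let $N/T\to0$ and $\tau=(N/T)^{1/4}$. Then $\mathbb P\{(\hat q,\hat m)=(q,m)\}\to1$. If $\nu$ is bounded, then also*

$$\max_h|\hat\Sigma_h-\Sigma_h|_\Sigma=O_p\big(\sqrt{N/T}\big),\qquad \frac1n\sum_t\|\hat\chi_t-\tilde\chi_t\|^2_{\Sigma^{-1}}=O_p(qN/T).$$

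The first rate is the one that would be available if the errors were observed.

The condition $N/T\to0$ is not needed for the structure or for individual autocovariances, because weighted averages of the series again follow model (1).

**Corollary 2 (Panels of any width).** *Let the data be Gaussian with $(\kappa,q,m,d,K)$ fixed, $m\ge2d+3$ and $\beta=0$. Suppose the two spectral bounds of Assumption 1 hold, $\Gamma'\Gamma\ge(N/\kappa)I_r$, and $\operatorname{tr}\Sigma\le\kappa N$. Let $T\to\infty$ with $N$ arbitrary. Draw an $N\times k$ standard Gaussian matrix $W$ independently of the data.*

*(a) If $k\to\infty$ and $k/T\to0$, Step 1 applied to $W'x_t$ with $\tau=(k/T)^{1/4}$ selects $(q,m)$ with probability tending to one.*

*(b) Fix $k\ge r$ and append series $i$ and $j$ to $W'x_t$. Steps 1 and 2 with $\tau=T^{-1/4}$ estimate $\mathbb E\,\chi_{it}\chi_{j,t-h}$, for $0\le h\le K$, with error $O_p(T^{-1/2})\operatorname{sd}(x_{it})\operatorname{sd}(x_{jt})$.*

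*In both parts the original panel is used when $N\le k+2$.*

The error covariance in Corollary 2 may have eigenvalues of order $N$, as large as those of the common component.

### 3.2 Optimality

Fix $\theta_0\ge1$ and $\beta_0\in[0,1]$. Let $\mathcal P$ be the class of Gaussian models with structure $(q,m)$ and

$$S_f=I_q,\qquad \tfrac14I_N\le S_\varepsilon\le4I_N,\qquad \tfrac12\theta_0I_r\le\Gamma'\Gamma\le2\theta_0I_r,\qquad \beta\le\beta_0 .$$

These models satisfy Assumption 1 with $\kappa=16$, and they have $\nu\le64$. For $\theta_0=N$ they are ordinary approximate factor models.

**Theorem 2 (Lower bounds).** *Let $N\ge2r$, and put*

$$\psi=\begin{cases}1,&m\le2d+2,\\ \min\{1,\sqrt{N/T}\}+\beta_0,&m\ge2d+3.\end{cases}$$

*There are $c>0$ and $T_0$, depending only on $(q,m,K)$, such that for $T\ge T_0$ and all estimators $\check\Sigma$ and $(\check\chi_t)$,*

$$\sup_{\mathcal P}\mathbb P\{\|\check\Sigma-\Sigma\|\ge c\psi\}\ge\tfrac13,\qquad \sup_{\mathcal P}\mathbb P\Big\{\frac1n\sum_t\|\check\chi_t-\tilde\chi_t\|^2\ge c\psi^2\Big\}\ge\tfrac13 .$$

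Suppose $m\ge2d+3$ and $\psi$ is below a suitable constant. Then Theorem 1, with $\tau=1/(5\kappa^2)$, and Proposition 2 match both bounds, so $\psi$ and $\psi^2$ are the minimax rates over $\mathcal P$. When $m\le2d+2$, neither error can be made to vanish uniformly, however long the sample.

**Remark.** The quantity $\beta$ is nonincreasing in $d$. Once $m$ has been determined, the procedure can be repeated with $d=\lfloor(m-3)/2\rfloor$ and $K\ge d+2$. The remaining bias is then governed by the error autocorrelations at lags $\lfloor(m-1)/2\rfloor$ and above.

## 4 Confidence Intervals for the Dynamic Factors

Shorter filters do not identify the error covariance, but they can still give standard errors. In this section $(q,m)$ is known, and we replace Assumption 1 by conditions of the usual approximate-factor type. Let $E$ be the $T\times N$ error matrix, $n=T-m+1$, and $h_t=(f_{t+m-1}',\ldots,f_{t-m+1}')'$. Averages now run over $t=1,\ldots,n$.

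**Assumption 2 (Approximate factor model).** The integers $q,m,d$ are fixed and $N,T\to\infty$.

(a) $\Gamma'\Gamma/N$ converges, and $\langle h,h\rangle$ converges in probability, to positive definite matrices.

(b) $\|E\|=O_p(\sqrt{\max\{N,T\}})$.

(c) For each $N$, $(\varepsilon_t)$ is centered, strictly stationary, $d$-dependent and independent of $(f_t)$. The vector $\zeta_t=\sqrt N(\Gamma'\Gamma)^{-1}\Gamma'\varepsilon_t$ has uniformly bounded fourth moments and converges in distribution to $\mathcal N(0,\Omega)$ with $\Omega>0$.

The limit in (c) is the cross-sectional central limit condition used by Bai (2003). We assume nothing about the pattern of correlations that produces $\Omega$.

Let $\hat g_t$ be the first $r$ principal components. The vectors $g_t$ and $g_{t+m-1}$ share exactly one block, namely $f_t$. Let $\hat f^{(1)}_t,\hat f^{(2)}_t\in\mathbb R^q$ be the first $q$ pairs of sample canonical variates of $\hat g_t$ and $\hat g_{t+m-1}$, scaled to unit second moments. Let $\hat\rho_1,\ldots,\hat\rho_q$ be their correlations. Define

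$$\hat f_t=\tfrac12\big(\hat f^{(1)}_t+\hat f^{(2)}_t\big),\qquad \hat V=\operatorname{diag}\Big(\frac{1-\hat\rho_1}{2},\ldots,\frac{1-\hat\rho_q}{2}\Big).$$

If $m-1>d$, the leading errors of the two measurements are independent. Their sum then has the same variance as their difference, and the difference is observed.

**Theorem 3 (Standard errors from canonical correlations).** *Let Assumption 2 hold with $m\ge d+2$ and $N/T^2\to0$. Then $N\hat V=O_p(1)$. There are $q\times q$ matrices $H$, with $\|H\|+\|H^{-1}\|=O_p(1)$, such that the empirical distribution of*

$$\hat V^{-1/2}(\hat f_t-Hf_t),\qquad t=1,\ldots,n,$$

*converges weakly in probability to $\mathcal N(0,I_q)$. In particular, let $z_{\alpha/2}$ be the upper $\alpha/2$ normal quantile. The intervals $\hat f_{jt}\pm z_{\alpha/2}\sqrt{(1-\hat\rho_j)/2}$ cover $(Hf_t)_j$ at a fraction of dates that converges in probability to $1-\alpha$.*

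The condition on $m$ cannot be weakened, even if the loadings are known.

**Theorem 4 (Failure for shorter filters).** *Let $m\le d+1$, and let $P_0$ be the model of Section 2.3 with $\theta_0=N$. Let $\mathcal C_1,\ldots,\mathcal C_n\subset\mathbb R^q$ be data-dependent balls whose largest radius is $O_p(N^{-1/2})$ under $P_0$. For all $\alpha>0$ and $L<\infty$, there is a sequence of Gaussian models satisfying Assumption 2, with the same loadings and the same law of the data as $P_0$, under which*

$$\limsup\ \mathbb P\Big\{\sup_{H:\ \|H^{-1}\|\le L}\ \frac1n\sum_{t=1}^n\mathbf 1\{Hf_t\in\mathcal C_t\}>\alpha\Big\}\le\alpha .$$

## 5 Conclusion

The filter length determines how much a panel reveals about its own errors. With full-rank loadings and errors of memory $d$, a length of $d+2$ gives standard errors in approximate factor models. A length of $2d+3$ identifies both components without weak cross-sectional dependence. For Gaussian data with comparable factor strengths and $N=o(T)$, it also gives oracle efficiency. Neither length can be reduced.

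The estimate $m=2$ that Ha (2026) reports for U.S. data would meet the first threshold if the errors were serially independent. It would not meet the second. We have not determined the optimal dependence on $\nu$, nor the thresholds for loadings of deficient rank.

## Appendix

### A.1 Proof of Theorem 1

Constants $c$ and $C$ depend only on $(\kappa,m,K)$ and may change between lines. Put

$$\bar\Sigma=\Sigma+\theta^{-1}\Gamma\Gamma',\qquad U=(U_0,\ldots,U_{m-1})=\Sigma^{-1}\Gamma(\Gamma'\Sigma^{-1}\Gamma)^{-1},$$

where each $U_j$ has $q$ columns. Then $U'\Gamma=I_r$, so $U_j'\chi_t=f_{t-j}$. We also have

$$U'\Sigma U\le\theta^{-1}I_r,\qquad U'\bar\Sigma U\le2\theta^{-1}I_r,\qquad \Sigma\le\bar\Sigma\le(1+\nu)\Sigma,\qquad \bar\Sigma\le\kappa^2\Sigma_x.\tag{5}$$

For $a=(a_0,a_1)\in\mathbb R^{2N}$, write $\|a\|_\Sigma^2=\|a_0\|_\Sigma^2+\|a_1\|_\Sigma^2$, and similarly for $\bar\Sigma$.

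The *signal* of a linear form in the observations is the same form evaluated at the common component. The signal of $a's_t$ is $\sum_{j=0}^mp_j'f_{t-j}$, where

$$p=\pi(a)=\begin{pmatrix}\Gamma'a_0\\0_q\end{pmatrix}+\begin{pmatrix}0_q\\ \Gamma'a_1\end{pmatrix}\in\mathbb R^{r+q}.$$

The map $\pi$ is onto, so $\mathcal A=\ker\pi$ has dimension $2N-r-q$.

By Assumption 1, the signal of $a's_t$ has variance between $\kappa^{-1}\|p\|^2$ and $\kappa\|p\|^2$. The error part of $a's_t$, or of $a'z_t$, has variance between $\kappa^{-1}\|a\|_\Sigma^2$ and $2\|a\|_\Sigma^2$. By the definition of $\eta$, scalar linear forms $u_t,v_t$ in $Y_t$ satisfy

$$|\langle u,v\rangle-\mathbb E\,u_tv_t|\le\eta\operatorname{sd}(u_t)\operatorname{sd}(v_t).\tag{6}$$

**Lemma 1 (The instruments span the signal).** *Let $m\ge2d+3$. There are linear maps $p\mapsto a_p$ and $p\mapsto b_p$ such that $a_p's_t$ and $b_p'z_t$ both have signal $\sum_{j=0}^mp_j'f_{t-j}$ and variance at most $3\kappa\|p\|^2$. Moreover, $\|a_p\|^2_{\bar\Sigma}\le2\kappa\|p\|^2$.*

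*Proof.* Take

$$a_p=\Big(\sum_{j=0}^{m-1}U_jp_j,\ U_{m-1}p_m\Big),\qquad b_p=\Big(\sum_{j=0}^{d+1}U_{d+1+j}\,p_j,\ \sum_{j=d+2}^mU_{j-d-2}\,p_j\Big).$$

The block $U_{2d+2}$ exists because $m\ge2d+3$. The signals follow from $U_j'\chi_t=f_{t-j}$. By (5) and $\theta^{-1}\le\kappa$, both vectors have squared $\Sigma$-norm at most $\kappa\|p\|^2$ and squared $\bar\Sigma$-norm at most $2\kappa\|p\|^2$. The variance bound follows. ∎

**Lemma 2 (The estimated contrasts are nearly free of factors).** *Under the hypotheses of Theorem 1, $\hat r_1=r$ and $\hat r_2=r+q$. If also $\bar\eta\le c$, every $a\in\hat{\mathcal A}$ satisfies*

$$\|\pi(a)\|\le C\bar\eta\operatorname{sd}(a's_t),\qquad \operatorname{sd}(a's_t)\le2\|a\|_\Sigma.\tag{7}$$

*Proof.* Every date in $s_t$ is more than $d$ periods from every date in $z_t$. The error parts of $a's_t$ and $b'z_t$ therefore have covariance at most $2\beta\|a\|_\Sigma\|b\|_\Sigma$ in absolute value. Let $\sigma(a,b)$ be the covariance of their signals. With (6),

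$$|\langle a's,b'z\rangle-\sigma(a,b)|\le\bar\eta\operatorname{sd}(a's_t)\operatorname{sd}(b'z_t).\tag{8}$$

Let $\hat\rho(a)$ be the largest sample correlation between $a's_t$ and a form $b'z_t$. The squared canonical correlations are the eigenvalues of the Rayleigh quotient $\hat\rho(a)^2$. The hypotheses give $\bar\eta\le1/(10\kappa^2)$.

On $\mathcal A$, inequality (8) gives $\hat\rho(a)\le\bar\eta/(1-\eta)\le2\bar\eta\le\tau$. On the $(r+q)$-dimensional space of vectors $a_p$, Lemma 1 and (8) give

$$\hat\rho(a_p)\ge\frac{1/(3\kappa^2)-\bar\eta}{1+\eta}>\frac1{5\kappa^2}\ge\tau .$$

By the Courant–Fischer theorem, $\hat r_2=r+q$ and $\hat\rho(a)\le2\bar\eta$ on $\hat{\mathcal A}$. Restricting the argument to $a_1=0$ and $p_m=0$ gives $\hat r_1=r$.

Now let $a\in\hat{\mathcal A}$ and $p=\pi(a)$. By (6), (8) and Lemma 1,

$$\kappa^{-1}\|p\|^2\le\sigma(a,b_p)\le\{2\bar\eta(1+\eta)+\bar\eta\}\operatorname{sd}(a's_t)\sqrt{3\kappa}\,\|p\| .$$

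This is the first bound in (7). The second follows, for small $\bar\eta$, from $\operatorname{Var}(a's_t)\le\kappa\|p\|^2+2\|a\|_\Sigma^2$. ∎

The next lemma shows that the factor-free contrasts determine all of the error autocovariances, including their part inside the loading space.

**Lemma 3 (Stable inversion).** *Let $m\ge2d+3$ and let $\Delta$ be banded. Suppose*

$$|a'\mathcal T_\ell(\Delta)b|\le\mu\|a\|_{\bar\Sigma}\|b\|_{\bar\Sigma}\qquad\text{for all }a,b\in\mathcal A\text{ and }\ell\in\mathbb Z.$$

*Then $\max_\ell|\Delta_\ell|_{\bar\Sigma}\le9m^3\mu$.*

*Proof.* Put $V_j=\sqrt\theta\,U_j$. For $\xi\in\mathbb R^q$ and $0\le j\le m-2$, the contrast $(V_{j+1}\xi,-V_j\xi)$ lies in $\mathcal A$. Its $\bar\Sigma$-norm is at most $2\|\xi\|$.

Fix $h\in\mathbb Z$. For $0\le j,k\le m-1$, define $F(j,k)=V_j'\Delta_{h+j-k}V_k$. For $j\le m-2$, define $G(j,k)=F(j+1,k)-F(j,k)$. Apply the hypothesis to the contrasts with indices $j$ and $k$, at $\ell=h+j-k$. The four blocks of $\mathcal T_\ell(\Delta)$ give

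$$\|G(j,k+1)-G(j,k)\|\le4\mu .$$

Since $\Delta$ is banded, $G(j,k)=0$ unless $h+j-d\le k\le h+j+d+1$. This range contains $2d+2<m$ integers. So for each $j$, $G(j,\cdot)$ vanishes at some $k\in\{0,\ldots,m-1\}$. Summing differences gives $\|G(j,k)\|\le4m\mu$ for all $j,k$.

Likewise, for each $k$, $F(\cdot,k)$ vanishes at some $j$. A second summation gives $\|F(j,k)\|\le4m^2\mu$. As $h$ was arbitrary,

$$\|V_j'\Delta_\ell V_k\|\le4m^2\mu\qquad\text{for all }j,k,\ell.\tag{9}$$

Next let $\Gamma'w=\Gamma'\tilde w=0$, so that $(w,0)$ and $(\tilde w,0)$ lie in $\mathcal A$. Pairing $(w,0)$ with a contrast shows that consecutive terms of $j\mapsto V_j'\Delta_{h+j}w$ differ by at most $2\mu\|w\|_\Sigma$. One term vanishes, because $m>2d+1$. Pairing $(w,0)$ with $(\tilde w,0)$ bounds $w'\Delta_\ell\tilde w$ directly. Thus

$$\|V_j'\Delta_\ell w\|\le2m\mu\|w\|_\Sigma,\qquad |w'\Delta_\ell\tilde w|\le\mu\|w\|_\Sigma\|\tilde w\|_\Sigma.\tag{10}$$

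Any $y\in\mathbb R^N$ can be written $y=w+\sum_jV_j\xi_j$, with $\xi=\theta^{-1/2}\Gamma'y$ and $\Gamma'w=0$. Since $w'\Sigma U=0$, we have $\|w\|_\Sigma\le\|y\|_{\bar\Sigma}$. Also $\sum_j\|\xi_j\|\le\sqrt m\,\|y\|_{\bar\Sigma}$. Using (9), (10) and $\Delta_\ell'=\Delta_{-\ell}$, we obtain

$$|\Delta_\ell|_{\bar\Sigma}\le(1+4m^{3/2}+4m^3)\mu\le9m^3\mu.\qquad∎$$

**Proof of Theorem 1.** Part (i) follows from Lemma 2.

*Part (ii).* Let $\Psi^0$ be the banded sequence that equals $\Sigma_h$ for $|h|\le d$. For $a,b\in\hat{\mathcal A}$, the numerator of (4) at $\Psi^0$ is at most

$$\eta\operatorname{sd}(a's_t)\operatorname{sd}(b's_t)+\kappa\|\pi(a)\|\|\pi(b)\|+2\beta\|a\|_\Sigma\|b\|_\Sigma .$$

The three terms bound the sampling error, the signal covariance and the omitted lags. By (6) and (7), $Q(\Psi^0)\le C\bar\eta$, and so the minimizer also has objective at most $C\bar\eta$.

Put $\Delta_h=\hat\Sigma_h-\Psi^0_h$. Subtracting the two fits and using (7) gives

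$$|a'\mathcal T_h(\Delta)b|\le C\bar\eta\|a\|_{\bar\Sigma}\|b\|_{\bar\Sigma},\qquad a,b\in\hat{\mathcal A},\tag{11}$$

for $0\le h\le d+1$. This extends to all $h$, since $\mathcal T_{-h}(\Delta)=\mathcal T_h(\Delta)'$ and $\mathcal T_h(\Delta)=0$ for $h>d+1$.

We transfer (11) to $\mathcal A$. The linear map $a\mapsto a-a_{\pi(a)}$ sends $\hat{\mathcal A}$ into $\mathcal A$. By Lemma 1 and (7), it moves $a$ by at most $C\bar\eta\|a\|_{\bar\Sigma}$ in the $\bar\Sigma$-norm. For small $\bar\eta$ it is injective. It is then onto, because the two spaces have the same dimension. Hence each $a\in\mathcal A$ is within $C\bar\eta\|a\|_{\bar\Sigma}$ of an element of $\hat{\mathcal A}$.

Let $\Delta_{\max}=\max_h|\Delta_h|_{\bar\Sigma}$. On all of $\mathbb R^{2N}$ we have $|a'\mathcal T_h(\Delta)b|\le2\Delta_{\max}\|a\|_{\bar\Sigma}\|b\|_{\bar\Sigma}$. Together with (11), this shows that the hypothesis of Lemma 3 holds with $\mu=C\bar\eta(1+\Delta_{\max})$. Therefore $\Delta_{\max}\le C\bar\eta(1+\Delta_{\max})$, which gives $\Delta_{\max}\le C\bar\eta$ for small $\bar\eta$.

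At lags beyond $d$ the error is at most $\beta$. Thus $|\hat\Sigma_h-\Sigma_h|_{\bar\Sigma}\le C\bar\eta$ for every $h$. Both claims now follow from (5) and (6).

*Part (iii).* Let $R_y=\mathbb E\,y_ty_t'$ and $B=\mathbb E\,\varepsilon_ty_t'=(\Sigma_{-k})_{k\in\mathcal K}$. Then $\tilde\chi_t=D_0y_t$, where

$$D_0=J-BR_y^{-1}=\Gamma\,\mathbb E(g_ty_t')R_y^{-1}$$

has rank at most $r$. Put $D_1=J-\hat B\hat R_y^{-1}$ and $\|D\|_\circ=\|\Sigma^{-1/2}DR_y^{1/2}\|$.

We have $R_y\ge\kappa^{-1}I\otimes\Sigma$ and $\|\Sigma^{-1/2}BR_y^{-1/2}\|\le1$. The matrix $Z=R_y^{1/2}\hat R_y^{-1}R_y^{1/2}$ satisfies $\|Z-I\|\le2\eta$. By the bound just proved,

$$\|D_1-D_0\|_\circ\le\|\Sigma^{-1/2}(\hat B-B)R_y^{-1/2}\|\,\|Z\|+\|Z-I\|\le C\nu\bar\eta .$$

When $\nu\bar\eta\le c$, the norm used in Step 3 is within a factor of two of $\|\cdot\|_\circ$. Since $D_0$ is feasible in that step, $\|\hat D-D_0\|_\circ\le C\nu\bar\eta$. The difference has rank at most $2r$, so

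$$\frac1n\sum_t\|\hat\chi_t-\tilde\chi_t\|_{\Sigma^{-1}}^2=\|\Sigma^{-1/2}(\hat D-D_0)\hat R_y^{1/2}\|_F^2\le Cr\nu^2\bar\eta^2 .$$

For the last claim, consider the vector of all factor values that enter $y_t$. Each value enters at most $m$ of the observations. The error of the linear projection of this vector on $y_t$ therefore has precision matrix at most $(\kappa+\kappa m\nu\theta)I$. It follows that

$$\mathbb E\|\tilde\chi_t-\chi_t\|^2_{\Sigma^{-1}}\ge\frac{r\theta}{\kappa+\kappa m\nu\theta}\ge\frac{r}{\kappa^2+\kappa m\nu}.\qquad∎$$

### A.2 Proof of Proposition 1

Part (b) was shown in Section 2.3.

For (a), the proofs of Theorem 1(i) and (ii) use the sample moments only through (6). They therefore apply to the population moments, with $\bar\eta=0$ and a common $\kappa$. Steps 1 and 2 have the same input under both models. Hence $(q,m)$, the $\Sigma_h$ and the autocovariances of $\chi_t$ agree.

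It follows that $\tilde\Gamma'=M\Gamma'$ for an invertible $M$. The space $\mathcal A$ is also the same in both models, since it is the null space of the covariance of $(\chi_t,\chi_{t-1})$.

Identify $\mathbb R^r$ with the $\mathbb R^q$-valued polynomials in $z$ of degree less than $m$. Then $\pi(a)=\Gamma'a_0+z\,\Gamma'a_1$. Equality of the two kernels gives $M(zp)=zM(p)$ whenever $\deg p<m-1$. For a constant $\xi$, this implies $M(z^k\xi)=z^kM(\xi)$ for $k\le m-1$. Taking $k=m-1$ shows that $M(\xi)$ is constant. Hence $M=I_m\otimes H'$ for an invertible $H$. ∎

### A.3 Proofs of Proposition 2 and Corollaries 1 and 2

**Proof of Proposition 2.** Let $w_t=a'Y_t$ have unit variance. Let $a(\omega)$ be its vector of transfer functions, and put $\Lambda(\omega)=\sum_k\lambda_ke^{-ik\omega}$. The spectral density of $w_t$ is within a factor $\kappa$ of

$$a(\omega)^*\{\Sigma+\Lambda(\omega)\Lambda(\omega)^*\}a(\omega).$$

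This is a nonnegative trigonometric polynomial of degree less than $2K+m$. Each of its Fourier coefficients is bounded in modulus by its mean, which is at most $\kappa$. The spectral density of $w_t$ is therefore at most $C_0=\kappa^2(4K+2m)$, whatever $\Sigma$ and $\Gamma$ may be.

Consequently $n\|w\|_n^2$ is a weighted sum of independent $\chi^2_1$ variables. The weights lie in $[0,C_0]$ and sum to $n$. Lemma 1 of Laurent and Massart (2000) gives, for $v>0$,

$$\mathbb P\big\{\big|\|w\|_n^2-1\big|>2\sqrt{C_0v/n}+2C_0v/n\big\}\le2\exp(-v).\tag{12}$$

The unit sphere of $\|\cdot\|_R$ has a $1/4$-net with at most $9^{(2K+1)N}$ points, and $\eta$ is at most twice the largest deviation on this net (Vershynin, 2018, Chapter 4). Apply a union bound with $v=(2K+1)N\log9+u$. ∎

**Proof of Corollary 1.** Proposition 2 gives $\bar\eta=O_p(\sqrt{N/T})=o_p(\tau)$, and $\tau\to0$. Apply Theorem 1. ∎

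**Proof of Corollary 2.** If $L$ has full column rank, then $L'x_t$ follows (1), with the same spectral bounds and with $\beta=0$. Its signal-to-noise matrix is $\Gamma'L(L'\Sigma L)^{-1}L'\Gamma$, which does not decrease when columns are appended to $L$. Its smallest eigenvalue $\theta_L$ satisfies

$$\theta_L\ge\frac{\lambda_{\min}(\Gamma'LL'\Gamma)}{\operatorname{tr}(L'\Sigma L)}.$$

For $L=I_N$ this ratio is at least $\kappa^{-2}$. For $L=W$, the denominator has mean at most $\kappa kN$. The numerator is at least $N/\kappa$ times the squared smallest singular value of a $k\times r$ standard Gaussian matrix. Hence $\theta_W^{-1}=O_p(1)$, both for fixed $k\ge r$ and for $k\to\infty$.

With probability arbitrarily close to one, the reduced panel thus satisfies Assumption 1 for some fixed larger $\kappa$. Its dimension is at most $k+2$. Condition on $W$ and apply Proposition 2, Theorem 1(i) and the second bound of Theorem 1(ii). ∎

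### A.4 Proof of Theorem 2

It suffices to prove the bounds for each term of $\psi$ separately.

*Step 1: The identification term.* Use $P_0$ and $P_1$ from Section 2.3. If $m\le2d+2$, take $\delta=1/(4m)$, so that $\beta=0$. Otherwise take $\delta=\beta_0/(4m)$, skipping this step if $\beta_0=0$. In the second case $\beta\le\frac43m\delta\le\beta_0$. Both models belong to $\mathcal P$.

Let $\Delta_h$ be the error autocovariance under $P_1$ minus that under $P_0$. For $m\ge2$, put $v=v_{k_*}$ and $w_t=v_{k_*}'x_t-v_{k_*-1}'x_{t-1}$. Then $\operatorname{Var}(w_t)=2$, and (2) gives

$$\Delta_0v_{k_*}=\frac{\delta\theta_0}{\theta_0+\delta}v_{k_*},\qquad \Delta_1v_{k_*-1}=0 .$$

For $m=1$, put $v=v_0$ and $w_t=v_\perp'x_t$. Then $\operatorname{Var}(w_t)=1$, and (3) gives $v'\Delta_0v_\perp=-\delta$.

In both cases $\|\Delta_0\|\ge\delta/2$. The data have the same law under the two models. Under one of them, therefore, $\|\check\Sigma-\Sigma\|\ge\delta/4$ with probability at least $1/2$.

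The same calculation shows that $\operatorname{Cov}(v'\varepsilon_t,w_t)$ differs by at least $\delta/2$ between the models. So does $\operatorname{Cov}(v'\chi_t,w_t)$. Since $w_t$ is linear in $y_t$, this covariance equals $\operatorname{Cov}(v'\tilde\chi_t,w_t)$. By the Cauchy–Schwarz inequality, the difference between the two versions of $v'\tilde\chi_t$ has variance at least $\delta^2/8$.

By (12), its sample second moment is at least $\delta^2/16$ with probability at least $2/3$, once $T$ is large. On that event, any estimator has loss at least $\delta^2/64$ against one of the two oracles. So under one of the models this loss occurs with probability at least $1/3$.

*Step 2: The sampling term.* Start from $P_0$, with errors $\varepsilon^0_t$. Let $\ell=\min\{N-r,T\}$, so that $\ell\ge\min\{N,T\}/2$. Let $O$ have $\ell$ orthonormal columns orthogonal to $\Gamma$. For $w\in\mathbb R^\ell$, replace the errors by

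$$\varepsilon_t=(I_N+v_0w'O')\varepsilon^0_t .$$

This model lies in $\mathcal P$ when $\|w\|\le1/2$, and it satisfies $O'\Sigma v_0=w$.

Put $o_t=O'x_t=O'\varepsilon_t^0$. The process $x_t-v_0w'o_t$ follows $P_0$ and is an invertible transformation of $x_t$. Let $\mathcal J=\mathcal K\cap\{0,\ldots,m-1\}$. The oracle under $P_0$ combines $|\mathcal J|$ independent measurements of the first coordinate of $f_t$. Hence

$$v_0'\tilde\chi_t=\vartheta\Big(\sum_{j\in\mathcal J}v_j'x_{t+j}-w'o_t\Big),\qquad \vartheta=\frac{\theta_0}{1+|\mathcal J|\theta_0}\ge\frac1{m+1}.\tag{13}$$

Give $w$ the prior $\mathcal N(0,I_\ell/(100T))$, under which $\mathbb P\{\|w\|>1/2\}\le1/25$. Reveal the factors to the statistician. The likelihood for $w$ is then that of the regression $v_0'\varepsilon_t=w'o_t+v_0'\varepsilon_t^0$.

Let $Z$ be the $T\times\ell$ matrix with rows $o_t'$, and let $Z_0$ consist of its $n$ rows in use. The posterior is Gaussian with covariance $\Pi=(100T\,I_\ell+Z'Z)^{-1}$. With probability tending to one, uniformly in $\ell$, we have $\|Z\|\le3\sqrt T$ and $\|Z_0\|_F^2\ge n\ell/2$. On that event,

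$$\operatorname{tr}\Pi\ge\frac{\ell}{109T},\qquad \frac1n\operatorname{tr}(Z_0\Pi Z_0')\ge\frac{\ell}{218T}.$$

A Gaussian vector $\xi$ with any mean and covariance $S$ satisfies $\mathbb E\exp(-u\|\xi\|^2)\le(1+2u\operatorname{tr}S)^{-1/2}$ for $u>0$. Markov's inequality with $u=10^4/\operatorname{tr}S$ gives

$$\mathbb P\{\|\xi\|^2\le10^{-4}\operatorname{tr}S\}\le0.02 .$$

Apply this under the posterior to $\xi=w-O'\check\Sigma v_0$. Apply it also to the vector with entries $v_0'(\check\chi_t-\tilde\chi_t)/\vartheta$, which by (13) is $Z_0w$ plus a function of the data.

For each of the two losses and large $T$, the following event then has joint probability at least $0.9$: $\|w\|\le1/2$ and the squared error is at least $c\ell/T$. Some fixed $w$ with $\|w\|\le1/2$ therefore gives probability at least $1/3$. ∎

### A.5 Proof of Theorem 3

*Step 1: Reduction to $r$ dimensions.* Let $X=G\Gamma'+E$ be the data matrix, where $G$ has rows $g_t'$. Let $\hat U$ hold its first $r$ right singular vectors, so that we may take $\hat g_t=\hat U'x_t/\sqrt N$. Let $P_\Gamma$ be the orthogonal projection on the columns of $\Gamma$, and put $a_{NT}=N^{-1/2}+T^{-1/2}$.

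By Assumption 2(a), (b) and Weyl's inequality, the $r$-th singular value $\sigma_r(X)$ is of exact order $\sqrt{NT}$ in probability. Since $(I-P_\Gamma)X'=(I-P_\Gamma)E'$,

$$\|(I-P_\Gamma)\hat U\|\le\|E\|/\sigma_r(X)=O_p(a_{NT}).$$

Thus $M=\hat U'\Gamma/\sqrt N$ and $M^{-1}$ are $O_p(1)$, and

$$\hat g_t=M(g_t+N^{-1/2}\zeta_t)+N^{-1/2}\hat U'(I-P_\Gamma)\varepsilon_t .$$

The last term has average squared norm $O_p(a_{NT}^4)$, which is $o_p(1/N)$ because $N/T^2\to0$.

Canonical variates are unaffected by invertible transformations. We may therefore replace $\hat g_t$ by $y_t=M^{-1}\hat g_t=g_t+e_t$, where $e_t-N^{-1/2}\zeta_t$ has average squared norm $o_p(1/N)$.

A superscript $+$ denotes a lead of $m-1$ periods. Conditionally on the factors, $d$-dependence gives $\mathbb E\|\langle h,\zeta\rangle\|_F^2\le C\|h\|_n^2/n$, and likewise for $\zeta^+$. Hence

$$\|e\|_n+\|e^+\|_n=O_p(N^{-1/2}),\qquad \|\langle h,e\rangle\|+\|\langle h,e^+\rangle\|=o_p(N^{-1/2}).\tag{14}$$

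*Step 2: The canonical variates measure the same factor.* Write $\hat f_t^{(1)}=A'y_t$ and $\hat f_t^{(2)}=B'y_t^+$. The normalization implies $A,B=O_p(1)$.

The first block of $y$ and the last block of $y^+$ both equal $f$ up to $O_p(N^{-1/2})$ in $\|\cdot\|_n$. Matching linear combinations of these two blocks thus have sample correlation $1-O_p(1/N)$, uniformly. By the Courant–Fischer theorem, $\hat V=O_p(1/N)$.

Let $w_t=\hat f_t^{(1)}-\hat f_t^{(2)}$. The equations that define canonical variates give

$$\langle w,w\rangle=4\hat V,\qquad \langle y,w\rangle=2\langle y,\hat f^{(1)}\rangle\hat V,\qquad \langle y^+,w\rangle=-2\langle y^+,\hat f^{(2)}\rangle\hat V .$$

All three are $O_p(1/N)$. By (14) and the Cauchy–Schwarz inequality, so are $\langle g,w\rangle$ and $\langle g^+,w\rangle$. Every block of $h_t$ occurs in $g_t$ or $g_t^+$, so $\langle h,w\rangle=O_p(1/N)$.

Write $w_t=\Phi'h_t+A'e_t-B'e_t^+$. Then

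$$\langle h,h\rangle\Phi=\langle h,w\rangle-\langle h,e\rangle A+\langle h,e^+\rangle B=o_p(N^{-1/2}),$$

and so $\Phi=o_p(N^{-1/2})$. Split $A$ and $B$ into $q\times q$ blocks indexed by $0,\ldots,m-1$. The blocks of $\Phi$ are $A_0-B_{m-1}$, the $A_k$ with $k\ge1$, and the $-B_k$ with $k\le m-2$.

Set $H=A_0'$, and let $\zeta_{k,t}$ denote block $k$ of $\zeta_t$. Up to remainders that are $o_p(N^{-1/2})$ in $\|\cdot\|_n$,

$$\hat f_t^{(1)}=Hf_t+N^{-1/2}H\zeta_{0,t},\qquad \hat f_t^{(2)}=Hf_t+N^{-1/2}H\zeta_{m-1,t+m-1}.\tag{15}$$

Since $H\langle f,f\rangle H'=I_q+o_p(1)$, both $H$ and $H^{-1}$ are $O_p(1)$.

*Step 3: The limit.* Because $m-1>d$, the two error terms in (15) are independent. Hence both

$$\xi_t^\pm=\tfrac12(\zeta_{0,t}\pm\zeta_{m-1,t+m-1})$$

converge in distribution to $\mathcal N(0,V)$, where $V=(\Omega_{00}+\Omega_{m-1,m-1})/4$. The fourth-moment bound makes their covariances converge as well.

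These sequences are $(m+d-1)$-dependent. By Chebyshev's inequality, $\langle\xi^-,\xi^-\rangle\to_pV$. The same inequality, applied to bounded Lipschitz functions, shows that the empirical law of $V^{-1/2}\xi_t^+$ converges weakly in probability to $\mathcal N(0,I_q)$.

By (15), $N\hat V=N\langle w,w\rangle/4=HVH'+o_p(1)$. The matrix $O_n=(N\hat V)^{-1/2}HV^{1/2}$ is therefore within $o_p(1)$ of an orthogonal matrix. Also by (15),

$$\hat V^{-1/2}(\hat f_t-Hf_t)=O_nV^{-1/2}\xi^+_t$$

up to a remainder that is $o_p(1)$ in $\|\cdot\|_n$. Orthogonal maps preserve both the standard normal law and the bounded Lipschitz distance between laws. This proves the theorem. ∎

### A.6 Proof of Theorem 4

Choose $L_1$ such that, under $P_0$, the largest radius exceeds $L_1/\sqrt N$ with limiting probability at most $\alpha$. For a constant $A$ and $N\ge2A$, take independent i.i.d. sequences

$$f_t\sim\mathcal N\big(0,(1-A/N)I_q\big),\qquad \varphi_t\sim\mathcal N\big(0,(A/N)I_q\big),\qquad u_t\sim\mathcal N(0,I_N),$$

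and set $\varepsilon_t=u_t+\sum_{k=0}^{m-1}\lambda_k\varphi_{t-k}$.

The data have the same law as under $P_0$. The errors are $(m-1)$-dependent, hence $d$-dependent. Also $\zeta_t\sim\mathcal N(0,(1+A)I_r)$, and the added term contributes $O_p(\sqrt T)$ to $\|E\|$. So Assumption 2 holds.

Condition on all $f_t+\varphi_t$ and all $u_t$. These determine the data, and hence the centers $c_t$ of the balls. Conditionally, the $f_t$ are independent Gaussian vectors with covariance at least $AI_q/(2N)$.

Suppose all radii are at most $L_1/\sqrt N$ and $\|H^{-1}\|\le L$. Then $Hf_t\in\mathcal C_t$ implies

$$\|f_t-Mc_t\|\le LL_1/\sqrt N,\qquad M=H^{-1}.\tag{16}$$

For each fixed $M$, the conditional probability of (16) is at most $2LL_1/\sqrt{\pi A}$. Choose $A$ so that this is at most $\alpha/2$.

The sets of pairs $(f,c)$ defined by (16) are sublevel sets of quadratic polynomials in $2q$ variables. They form a class whose VC dimension is bounded in terms of $q$. Symmetrization and the Sauer–Shelah lemma (Vershynin, 2018, Chapter 8) require only independence of the points. They show that the frequency of (16) differs from its conditional mean by $O_p(\sqrt{\log n/n})$, uniformly in $M$.

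Hence, with probability tending to one, the frequency of (16) is at most $\alpha$ for every $M$. Together with the choice of $L_1$, this proves the claim. ∎
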